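\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{maintheorem}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}

\title{\bfseries Averaged strategies and flat payoff landscapes\\ in iterated games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who faces a fixed opponent in an iterated game can try to improve by following the gradient of its payoff. Mirani and McAvoy showed that, for memory-one strategies in symmetric $2\times2$ games, this gradient vanishes at a fully mixed strategy only if the whole payoff landscape is flat. Their proof compares the ranks of two matrices, with the help of computer algebra. We give a two-paragraph proof of the same theorem that needs no rank computation, no case distinction, and no formula for the gradient. It adapts a classical device from Markov decision processes: when two strategies are averaged, with weights given by how often each visits each outcome, their payoffs are averaged too. The same argument recovers the known description of the endpoints of gradient ascent. It also shows that, with implementation errors, every endpoint is globally optimal.
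\end{abstract}

\section{Introduction}
Iterated games are a standard setting for the study of reciprocity, and much of that study concerns memory-one strategies, which respond only to the latest round. Even these strategies give a player considerable power. The ``equalizers'' of Boerlijst, Nowak, and Sigmund \cite{BNS} hold the co-player's payoff at a constant value. The ``zero-determinant'' strategies of Press and Dyson \cite{PD} tie the two payoffs together by a linear equation.

Such power is useful when the co-player responds to it, so one would like to know where a self-interested learner ends up. Chen and Zinger \cite{CZ} identified prisoner's dilemmas and opponents for which the learner always reaches its best payoff. Mirani and McAvoy \cite{MM} found that, in general, it can be trapped at a worse one. Their main theorem confines these traps to the boundary of the strategy space: a fully mixed strategy can be a critical point of the learner's payoff only if the opponent is an equalizer.

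Why should a derivative at one point determine an entire landscape? In this paper, we answer with an explicit curve. It starts at the fully mixed strategy, and along it the payoff moves at constant speed toward the payoff of any other chosen strategy. If the gradient vanishes at the start, that speed is zero, and the two payoffs are equal. This is the whole proof, and it is written out at the beginning of Appendix~B. The theorem is due to \cite{MM}, and the idea behind the curve comes from Markov decision theory \cite{Manne,Derman,Zhang}. Our contribution is the short, self-contained route from one to the other, together with its consequences for the endpoints of learning.

\section{Model and summary of previous results}\label{sec:model}
Players $X$ and $Y$ repeatedly choose between $C$ and $D$. Their strategies are $\bp=(p_{CC},p_{CD},p_{DC},p_{DD})$ and $\bq=(q_{CC},q_{CD},q_{DC},q_{DD})$ in $[0,1]^4$. Each entry is a probability of playing $C$, indexed by the player's own last action and then the co-player's. An entry is \emph{deterministic} if it is $0$ or $1$ and \emph{mixed} otherwise. A strategy in $(0,1)^4$ is \emph{fully mixed}.

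We fix $\bp$ and write each outcome $s\in\{CC,CD,DC,DD\}$ with $Y$'s action first, so that $Y$'s one-round payoffs are $(R,S,T,P)\in\mathbb{R}^4$. Let $r_s$ be the probability that $X$ cooperates after $s$; that is, $r_{yx}=p_{xy}$. The outcomes form a Markov chain whose transition matrix $M(\bq)$ has rows
\begin{equation}\label{eq:row}
M_s(q_s)=\big(q_sr_s,\ q_s(1-r_s),\ (1-q_s)r_s,\ (1-q_s)(1-r_s)\big).
\end{equation}
Row $s$ is thus an affine function of $q_s$ alone.

A nonempty set of outcomes is \emph{closed} if the chain cannot leave it. We use only textbook facts about finite chains. The support of a stationary distribution is closed, and every closed set carries a stationary distribution. The stationary distribution $\nu$ is unique exactly when no two closed sets are disjoint, and it is then the only real solution of $\nu M=\nu$, $\sum_s\nu_s=1$. In that case we say that $Y$'s payoff is \emph{defined}, and it is
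\begin{equation}
\pi_Y(\bp,\bq)=\langle\nu,(R,S,T,P)\rangle .
\end{equation}
By Cramer's rule, $\nu$ and $\pi_Y$ are rational functions of $(\bp,\bq)$ and are smooth wherever the payoff is defined. We abbreviate $\partial/\partial q_s$ to $\partial_s$, and $\nabla$ denotes the gradient in $\bq$.

The payoff is defined whenever $\bq$ is fully mixed and $\bp\neq(1,1,0,0)$. Indeed, by Eq.~\ref{eq:row}, every closed set then contains both outcomes in which $X$ cooperates or both in which $X$ defects. Two disjoint closed sets would have to be exactly these two pairs, so that $X$ never changes action, which means $\bp=(1,1,0,0)$. The same statement holds with the players exchanged.

\subsection{Equalizers and selfish optimization}
The strategy $\bp$ is an \emph{equalizer} if $\pi_Y(\bp,\bq')$ takes the same value at all $\bq'\in[0,1]^4$ where it is defined. This is the meaning of the term in \cite{MM}; Remark~\ref{rem:boundary} treats the remaining $\bq'$. Mirani and McAvoy proved Theorem~\ref{thm:main} and Proposition~\ref{prop:endpoints} below, and we review their method in Appendix~A. For discounted games, McAvoy et al.\ \cite[Section~S2.2.4]{MKCH} proved the related fact that an interior strategy can be improved locally unless it is already a best response.

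\subsection{Markov decision processes}
Against a fixed $\bp$, player $Y$ faces a Markov decision process. In the linear programming approach of Manne \cite{Manne} and Derman \cite{Derman}, one works with the frequencies of state-action pairs. These satisfy linear constraints, and a strategy is recovered from them by conditioning (see \cite{MuMo} for a recent account). Zhang et al.\ \cite[Theorem~4.2]{Zhang} used this ``hidden convexity'' to show that first-order stationary policies of discounted problems are globally optimal under a regularity assumption. Their work is the closest antecedent of our argument. A second approach goes through value functions; see Agarwal et al.\ \cite[Lemma~4.1]{AKLM} for discounted payoffs and Lee and Ryu \cite{LR} for long-run averages. We do not assume any result from these works.

\section{Methods and results}
Our method is to average two strategies according to how they are used. Suppose that $\bq$ and $\bq'$ have stationary distributions $\nu$ and $\nu'$ against $\bp$. Imagine pooling the records of two long games, with a fraction $1-t$ of the rounds played by $\bq$ and a fraction $t$ by $\bq'$. In the pooled record, $Y$ cooperates after outcome $s$ with frequency
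\begin{equation*}
\frac{(1-t)\nu_sq_s+t\nu'_sq'_s}{(1-t)\nu_s+t\nu'_s}.
\end{equation*}
The memory-one strategy with these entries turns out to reproduce the pooled distribution of outcomes. Its payoff is therefore affine in $t$.

Following \cite{MM}, define two spaces of games,
\begin{align}
V(\bp,\bq)&=\{(R,S,T,P)\in\mathbb{R}^4:\nabla\pi_Y(\bp,\bq)=0\},\\
E(\bp)&=\{(R,S,T,P)\in\mathbb{R}^4:\bp\text{ is an equalizer}\}.
\end{align}

\begin{theorem}[Mirani and McAvoy]\label{thm:main}
Let $\bp\in[0,1]^4$ be different from $(1,1,0,0)$, and let $\bq$ be fully mixed. Then $V(\bp,\bq)=E(\bp)$.
\end{theorem}

The theorem constrains projected gradient ascent, the learning rule
\begin{equation}\label{eq:pga}
\bq_{n+1}=\operatorname{proj}\big(\bq_n+\eta\nabla\pi_Y(\bp,\bq_n)\big),
\end{equation}
where $\eta>0$ and $\operatorname{proj}$ truncates each entry to $[0,1]$. An \emph{endpoint} is a fixed point of this rule at which the payoff is defined.

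\begin{proposition}[Mirani and McAvoy]\label{prop:endpoints}
Fix a game in which $R,S,T,P$ are not all equal.
\begin{enumerate}
\item[(a)] If $\bp$ is neither $(1,1,0,0)$ nor an equalizer, then no endpoint is fully mixed.
\item[(b)] Draw the entries of $\bp$ independently from distributions without atoms. Almost surely, each endpoint lies in $\{0,1\}^4$ or has one of the forms $(1,1,q_{DC},q_{DD})$ and $(q_{CC},q_{CD},0,0)$.
\end{enumerate}
\end{proposition}

In the excluded games, every $\bp$ is an equalizer.

\subsection{Implementation errors}
Suppose now that $Y$ plays the opposite of its intended action with probability $\varepsilon\in(0,1/2)$. Its objective becomes $f(\bq)=\pi_Y(\bp,\widetilde{\bq})$, where $\widetilde q_s=\varepsilon+(1-2\varepsilon)q_s$. In the simulations of \cite{MM}, such errors removed all suboptimal endpoints, and the authors asked whether this can be proved. Averaging strategies gives a proof.

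\begin{proposition}\label{prop:errors}
In any game, and for any $\bp\neq(1,1,0,0)$, every endpoint of projected gradient ascent on $f$ maximizes $f$ over $[0,1]^4$. If $L$ is a Lipschitz constant for $\nabla f$ on $[0,1]^4$ and $\eta L<2$, then $f(\bq_n)\to\max f$ from every initial strategy.
\end{proposition}

Lee and Ryu \cite[Theorem~2]{LR} prove a comparable result for a different algorithm, mirror ascent with action probabilities bounded away from zero. The three results of this section are proved in Appendix~B.

\section{Discussion}
The proof of Theorem~\ref{thm:main} does not use the symmetry of the game or the number of outcomes. It needs each row of the transition matrix to be affine in its own block of $Y$'s probabilities, and it needs fully mixed play to have a unique stationary distribution. Under the latter condition, it applies equally to longer memories, larger finite action sets, and asymmetric payoffs.

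The proof also indicates why traps exist on the boundary. A deterministic entry can make an outcome vanish from the long-run play, and the gradient then carries no information about what $Y$ should do after that outcome. Errors restore this information, but only weakly when the outcome is rare. Proposition~\ref{prop:errors} gives no bound on the time needed to learn, and it is consistent with the long plateaus reported in \cite{MM}.

\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\setcounter{equation}{0}

\section{Outline and comparison of earlier arguments}
The proof in \cite{MM} has three parts. First, the determinant formula of \cite{PD} is differentiated to express $V(\bp,\bq)$ as the kernel of a $4\times4$ matrix. The $3\times3$ and $2\times2$ minors of this matrix give its rank and reveal three exceptional families of $\bp$. Second, monotonicity of the payoff in each entry of $\bq$ reduces the equalizer property to a comparison of sixteen strategies, so that $E(\bp)$ is the kernel of a $15\times4$ matrix. Third, the minors of that matrix are evaluated, in general and on each exceptional family, and the dimensions are found to agree. The calculations are supported by a MATLAB file. None of these parts is needed below.

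We know of no other published proof of the theorem, but general results suggest two routes to it. One can solve the Bellman equations for the relative value function, prove a performance difference formula and a policy gradient formula \cite[Lemma~2 and Theorem~1]{LR}, and compare the recurrent outcomes of different strategies. Of these four steps, our proof keeps only the last, and it replaces the other three by summing one identity over $s$.

Alternatively, one can appeal to hidden convexity. The theorem of \cite{Zhang} does not apply as stated, because it concerns discounted payoffs and assumes that the map from strategies to frequencies is a bijection with Lipschitz inverse. Here, that map is not injective when some outcome is transient, as happens for $p_{CC}=p_{CD}=1$. Our proof needs no inverse map, since a single explicit curve suffices.

\section{Averaged strategies and endpoints of learning}
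\begin{maintheorem}
Let $\bp\in[0,1]^4$ be different from $(1,1,0,0)$, and let $\bq$ be fully mixed. Then $V(\bp,\bq)=E(\bp)$.
\end{maintheorem}

\begin{proof}
A constant function has zero gradient, so $E(\bp)\subseteq V(\bp,\bq)$. For the converse, take any $\bq'\in[0,1]^4$ whose payoff is defined, and let $\nu$ and $\nu'$ be the stationary distributions of $M(\bq)$ and $M(\bq')$. Since $\bq$ is fully mixed, every transition that is possible under $\bq'$ is possible under $\bq$. The support $\Sigma$ of $\nu$ is therefore closed for $M(\bq')$ as well. It carries a stationary distribution of $M(\bq')$, which must be $\nu'$.

For $0\leqslant t<1$, put $\nu^t=(1-t)\nu+t\nu'$ and
\begin{equation}\label{eq:curve}
q^t_s=\frac{(1-t)\nu_sq_s+t\nu'_sq'_s}{\nu^t_s}\quad(s\in\Sigma),\qquad q^t_s=q_s\quad(s\notin\Sigma).
\end{equation}
This is a smooth curve of fully mixed strategies with $\bq^0=\bq$. Because $M_s$ is affine,
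\begin{equation}
\nu^t_s\,M_s(q^t_s)=(1-t)\,\nu_s\,M_s(q_s)+t\,\nu'_s\,M_s(q'_s)
\end{equation}
for every $s$ (outside $\Sigma$, both sides are zero). Summing over $s$ gives $\nu^tM(\bq^t)=(1-t)\nu+t\nu'=\nu^t$. So $\nu^t$ is the stationary distribution for $\bq^t$, and
\begin{equation}\label{eq:affine}
\pi_Y(\bp,\bq^t)=(1-t)\,\pi_Y(\bp,\bq)+t\,\pi_Y(\bp,\bq').
\end{equation}
If $\nabla\pi_Y(\bp,\bq)=0$, then the left-hand side has derivative zero at $t=0$ by the chain rule. Hence $\pi_Y(\bp,\bq')=\pi_Y(\bp,\bq)$, and $\bp$ is an equalizer.
\end{proof}

The theorem is now proved. The rest of this appendix draws consequences from the argument.

\begin{remark}
For $s\in\Sigma$, Eq.~\ref{eq:curve} reads $q^t_s-q_s=t\nu'_s(q'_s-q_s)/\nu^t_s$. Whether or not the gradient vanishes, differentiating Eq.~\ref{eq:affine} at $t=0$ therefore gives
\begin{equation}\label{eq:identity}
\pi_Y(\bp,\bq')-\pi_Y(\bp,\bq)=\sum_{s\in\Sigma}\frac{\nu'_s}{\nu_s}\,(q'_s-q_s)\,\partial_s\pi_Y(\bp,\bq).
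\end{equation}
Relations of this kind are usually obtained through value functions \cite{AKLM,LR}.
\end{remark}

\begin{remark}\label{rem:boundary}
Since $\bq$ is fully mixed, $\nu=\nu M(\bq)$ shows that two outcomes with the same action of $X$ lie in $\Sigma$ together or not at all. Thus $\Sigma$ is the pair in which $X$ cooperates if $p_{CC}=p_{CD}=1$, the pair in which $X$ defects if $p_{DC}=p_{DD}=0$, and the set of all four outcomes otherwise.

When $M(\bq')$ has several stationary distributions, the opening moves select one of them. The second paragraph of the proof applies to any of them that is supported in $\Sigma$. All of them are, unless $\bp$ agrees with $(1,1,0,0)$ in three entries, because otherwise each outcome outside $\Sigma$ leads into $\Sigma$ with positive probability. Apart from those $\bp$, the conclusion therefore holds for every $\bq'$ and all opening moves.

For those $\bp$, the restriction to defined payoffs cannot be dropped. Take $\bp=(1/2,1,0,0)$ and $(R,S,T,P)=(0,0,1,0)$. Every fully mixed strategy earns $0$, but constant defection earns $1$ if $X$ opens with $C$. Mirani and McAvoy count this $\bp$ as an equalizer \cite[Remark~2]{MM}, in agreement with our definition.
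\end{remark}

The dimension count on which the original proof rests can now be read off by hand.

\begin{corollary}[{\cite[Corollary~1]{MM}}]
Let $\bp\neq(1,1,0,0)$. Then $\dim E(\bp)=3$ if $p_{CC}=p_{CD}=1$, if $p_{DC}=p_{DD}=0$, or if all entries of $\bp$ are equal. In every other case, $\dim E(\bp)=2$.
\end{corollary}

\begin{proof}
Fix a fully mixed $\bq$. By Theorem~\ref{thm:main}, $E(\bp)$ is the orthogonal complement of the four vectors $\partial_s\nu$, each of which has entries summing to zero. Differentiating $\nu M=\nu$ gives
\begin{equation}
(\partial_s\nu)(I-M)=\nu_s\,(r_s,\ 1-r_s,\ -r_s,\ r_s-1).
\end{equation}
Since $\nu$ is unique, $I-M$ is injective on row vectors with sum zero. The vectors $\partial_s\nu$ therefore span a line if $r_s$ is constant on $\Sigma$, and a plane otherwise. By Remark~\ref{rem:boundary}, $r_s$ is constant on $\Sigma$ in exactly the three cases listed.
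\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:endpoints}]
At an endpoint, $\partial_s\pi_Y=0$ for every mixed entry $q_s$. Part (a) thus follows from Theorem~\ref{thm:main}.

For (b), we may assume that $\bp$ is fully mixed, so that the payoff is defined for all $\bq\neq(1,1,0,0)$. Suppose that $\bq$ is an endpoint of none of the three listed kinds, and let $q_s$ be one of its mixed entries. Let $F$ be the set of strategies obtained by varying the mixed entries of $\bq$ within $(0,1)$. For $\bq'\in F$, the matrices $M(\bq)$ and $M(\bq')$ allow the same transitions, and the curve in Eq.~\ref{eq:curve} stays in $F$. The derivation of Eq.~\ref{eq:identity} is therefore valid. Every term on its right-hand side vanishes, so $\pi_Y$ is constant on $F$. In particular,
\begin{equation}
g(\bp):=\partial_s\pi_Y(\bp,\bc)=0,
\end{equation}
where $\bc\in\{0,1/2,1\}^4$ is the center of $F$. Note that $(c_{CC},c_{CD})\neq(1,1)$ and $(c_{DC},c_{DD})\neq(0,0)$.

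There are finitely many such pairs $(\bc,s)$, and for each of them $g$ is a rational function of $\bp$. By Fubini's theorem, a nonzero polynomial in independent atomless variables is almost surely nonzero. It thus suffices to find, for each pair, one $\bp\in(0,1)^4$ with $g(\bp)\neq0$.

Let $y=\nu_{CC}+\nu_{CD}$ be the frequency with which $Y$ cooperates. Against $\bp=(a,a,a,a)$ with $0<a<1$, the two actions in a round are independent. Hence $y=\alpha y+\beta(1-y)$, where
\begin{equation}
\alpha=aq_{CC}+(1-a)q_{CD},\qquad \beta=aq_{DC}+(1-a)q_{DD}.
\end{equation}
At $\bc$ we have $\alpha<1$ and $\beta>0$, so $y=\beta/(1-\alpha+\beta)$ satisfies $\partial_sy>0$. Moreover,
\begin{equation}
g(\bp)=\big(a(R-T)+(1-a)(S-P)\big)\,\partial_sy .
\end{equation}
This is nonzero for some $a$, unless $R=T$ and $S=P$. In that case $R\neq S$, and we take $\bp=(a+b,a,a+b,a)$ instead. Now $X$ cooperates with frequency $a+by$, so $\pi_Y=S+(R-S)(a+by)$ and $g(\bp)=(R-S)\,b\,\partial_sy$. By continuity of $\partial_sy$ in $b$, this is nonzero for small $b>0$.
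\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:errors}]
Let $\bq$ be an endpoint and let $\bq'\in[0,1]^4$. The fixed-point condition forces $q_s=1$ if $\partial_sf(\bq)>0$, and $q_s=0$ if $\partial_sf(\bq)<0$. Hence, for every $s$,
\begin{equation}
(\widetilde q\,'_s-\widetilde q_s)\,\partial_s\pi_Y(\bp,\widetilde{\bq})=(q'_s-q_s)\,\partial_sf(\bq)\leqslant0 .
\end{equation}
Since $\widetilde{\bq}$ is fully mixed, Eq.~\ref{eq:identity} applies and gives $f(\bq')\leqslant f(\bq)$.

Convergence follows from the standard estimate for projected gradient methods. The function $f$ is smooth on the compact cube, so a constant $L$ exists. Write $\Delta_n=\bq_{n+1}-\bq_n$. Truncation can shorten the step in a coordinate but cannot reverse it, so $\eta\langle\nabla f(\bq_n),\Delta_n\rangle\geqslant\|\Delta_n\|^2$. Therefore
\begin{equation}
f(\bq_{n+1})-f(\bq_n)\geqslant\langle\nabla f(\bq_n),\Delta_n\rangle-\frac{L}{2}\|\Delta_n\|^2\geqslant\Big(\frac1\eta-\frac L2\Big)\|\Delta_n\|^2 .
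\end{equation}
The bounded sequence $f(\bq_n)$ is thus nondecreasing, and $\Delta_n\to0$. By compactness, $(\bq_n)$ has a limit point. Continuity of the update rule makes this point an endpoint, and hence a maximizer of $f$. It follows that $f(\bq_n)\to\max f$.
\end{proof}

\end{document}
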